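# A Short Proof of Tracking Stability under Bounded Approximation Errors for Reinforcement Learning Control of Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the stability theorem of Yao, Si, Wu and Yao for tracking control by backstepping and direct heuristic dynamic programming (dHDP). We replace their Lyapunov argument by two triangle inequalities. Like their proof, ours assumes a bounded disturbance, bounded actor approximation errors, and a positive lower bound on the smallest eigenvalue of the inertia matrix. It gives explicit transient and ultimate bounds, on a larger gain region that is optimal under these assumptions. The last two assumptions are used in the original proof but are not in its printed statement, and we show that the statement is false if either is omitted. The companion theorems on weight convergence and (sub)optimality follow at once from the bounds postulated in their proofs. Without those bounds, the critic can diverge even under perfect tracking.

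**Index Terms.** Tracking control, backstepping, dHDP, uniform ultimate boundedness.

## I. Introduction

We study the closed-loop stability of a data-driven tracking controller for Euler-Lagrange systems, a class that includes robot manipulators and many other mechanisms. The controller is due to Yao, Si, Wu and Yao [1]. Its feedback term comes from backstepping [2], and its feed-forward term is learned online by dHDP [3]. The main guarantee, Theorem 1 of [1], is that the tracking errors are uniformly ultimately bounded. Theorems 2 and 3 there concern the network weights and (sub)optimality. All our references to [1] are to its arXiv version.

Existing analyses of dHDP rely on Lyapunov functions. The authors of [4] treated adaptation of the output layers, and those of [5] let every layer adapt. Similar arguments were given for event-driven learning [6] and for prosthesis control [7]. The stability proof in [1], the only one we know for this controller, expands the difference of an inertia-weighted quadratic form, estimates the cross terms, and appeals to a Lyapunov criterion for ultimate boundedness.

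These steps can be avoided, because the error equations form a cascade of two contractions. That such cascades are stable under bounded inputs is a classical idea from input-to-state stability [8]–[10]. We claim no novelty for it, and our proof uses no result from that theory.

The hypotheses need care. Value learning with function approximation can diverge [11], [12], and a stability claim for a different actor-critic design was refuted in [13]. Here too, **Theorem 1 of [1] is false if only its printed hypotheses are granted**. What we prove is that theorem with the two further premises used in its original proof.

This paper makes three contributions.

1) We give a short proof of the stability theorem under the premises of the original proof, including bounded actor errors and a lower bound on the smallest inertia eigenvalue. The conclusion is quantitative and holds for more gains.

2) We show by examples that neither of these two premises can be dropped, and that under them the gain region cannot be enlarged.

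3) We derive Theorems 2 and 3 of [1] directly from the bounds postulated in their proofs, and we give a counterexample to both as printed.

Sections II–IV recall the plant and the controller. Section V contains the proofs. Section VI contains the examples, on which the proofs do not depend, and Section VII concludes.

## II. Problem Formulation

The plant is $M(q)\ddot q+V_m(q,\dot q)\dot q+G(q)+F(\dot q)+\tau_d=u$ with $q\in\mathbb R^n$. With position $x_1$, velocity $x_2$ and sampling period $h>0$, its discrete model in [1] is

$$
\begin{aligned}
x_1(k+1)&=x_1(k)+hx_2(k),\\
M^+(k)x_2(k+1)&=u(k)-g(k)-\tau_d(k).
\end{aligned}\tag{1}
$$

Here $M^-(k)=M(x_1(k))/h$, $M^+(k)=M^-(k+1)$ and $g=V_mx_2+G+F-M^-x_2$. The position should follow a given sequence $x_{1d}(k)$. Vector norms are Euclidean, and matrix norms are the induced ones.

**Assumption 1.** The matrix $M$ is symmetric positive definite, and there is $M_{\min}>0$ such that, with $\mu=\sqrt{M_{\min}}$,

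$$
\|M^-(k)v\|\ge\mu\|v\|\quad\text{for all } k \text{ and } v. \tag{2}
$$

**Assumption 2.** The disturbance satisfies $\|\tau_d(k)\|\le\tau_{dm}$ for all $k$.

**Remark 1.** The condition printed in [1] is $M_{\min}\le\|(M^-)^TM^-\|$. It agrees with Eq. (2) for $n=1$, but for $n>1$ it constrains only the largest eigenvalue. The passage from Eq. (66) to Eq. (68) of [1] uses our Eq. (2). Example 1 shows that the printed condition is insufficient.

## III. Backstepping To Provide a Cascade of Errors

We recall the design of [1].

**Step 1.** Define

$$
e_1=x_1-x_{1d},\qquad 
\alpha(k)=\frac{c_1e_1(k)-x_1(k)+x_{1d}(k+1)}{h},\qquad 
e_2=x_2-\alpha ,
$$

where $c_1$ is a real gain. The first line of Eq. (1) becomes

$$
e_1(k+1)=c_1e_1(k)+he_2(k). \tag{3}
$$

**Step 2.** Let $f(k)=g(k)+M^+(k)\alpha(k+1)$, let $\hat f$ be an estimate of $f$, and put $\tilde f=\hat f-f$. Apply the control $u=\hat f+c_2e_2$, where $c_2$ is a second real gain. Subtracting $M^+(k)\alpha(k+1)$ from the second line of Eq. (1) gives

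$$
M^+(k)e_2(k+1)=c_2e_2(k)+\tilde f(k)-\tau_d(k). \tag{4}
$$

## IV. Reinforcement Learning To Provide the Feed-forward Term

### A. Basic Formulation

The stage cost is $r=e_1^TQe_1+u^TRu$, with $Q$ and $R$ positive semidefinite. The cost-to-go is $\sum_{j\ge1}\gamma^jr(k+j)$ with $0<\gamma<1$, and $J^*(k)$ denotes its optimal value.

### B. Actor-Critic Networks

The activation $\phi(s)=\tanh(s/2)$ acts entrywise and satisfies $\phi'=(1-\phi^2)/2$. The network inputs are the column vectors

$$
x_a(k)=\big(x_1(k),x_2(k),e_1(k),e_2(k),x_{1d}(k+2)\big),\qquad x_c(k)=\big(x_a(k),u(k)\big).
$$

With $\phi_a=\phi(\hat w_{a1}x_a)$ and $\phi_c=\phi(\hat w_{c1}x_c)$, the actor output is $\hat f=\hat w_{a2}\phi_a$ and the critic output is $\hat J=\hat w_{c2}\phi_c$. Writing $\hat J_u=\partial\hat J/\partial u$, the updates of [1] for both layers are

$$
\Delta\hat w_c=-l_c\gamma e_c\frac{\partial\hat J}{\partial\hat w_c},\qquad e_c(k)=\gamma\hat J(k)+r(k)-\hat J(k-1), \tag{5}
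$$

$$
\Delta\hat w_a=-l_ae_a\hat J_u\frac{\partial\hat f}{\partial\hat w_a},\qquad e_a(k)=\hat J(k)+\|\bar f(k)\|, \tag{6}
$$

with learning rates $l_c,l_a>0$.

**Remark 2.** Three readings of $\bar f$ occur in [1]. Its Eq. (28) has $\hat f$, the accompanying text has $\tilde f$, and its Remark 1 has $\hat M^+e_2(k+1)-c_2e_2(k)$ for an inertia estimate $\hat M^+$. All our results hold under each reading. The value $\hat J(-1)$ is not specified in [1], and in the examples we set it equal to $\hat J(0)$.

## V. Stability Analysis

### A. Preliminaries

**Assumption 3.** The ideal weights $w_a^*$ and $w_c^*$ exist, are constant in time, and have norms at most $w_{am}$ and $w_{cm}$.

For each layer put $\tilde w=\hat w-w^*$, and define

$$
\zeta_a=\tilde w_{a2}\phi_a,\qquad \epsilon_a=f-w_{a2}^*\phi_a,\qquad \epsilon_c=J^*-w_{c2}^*\phi_c .
$$

Then $\tilde f=\zeta_a-\epsilon_a$.

**Assumption 4.** Along the trajectories considered, $\|\zeta_a(k)\|\le\zeta_{am}$ and $\|\epsilon_a(k)\|\le\epsilon_{am}$ for all $k$.

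These are the two bounds that [1] introduces in its Eq. (69), within the proof of its Theorem 1.

### B. Stability, Weight and (Sub)optimality Results

**Definition 1.** A signal $\xi$ is *uniformly ultimately bounded* (UUB) with bound $b$ if, for each $a>0$, there is an $N$ independent of $k_0$ such that $\|\xi(k_0)\|\le a$ implies $\|\xi(k)\|\le b$ for all $k\ge k_0+N$.

**Theorem 1.** (Stability Result) Let Assumptions 1–4 hold, and let

$$
|c_1|<1,\qquad |c_2|<\mu. \tag{7}
$$

Put $d=\zeta_{am}+\epsilon_{am}+\tau_{dm}$ and

$$
b_2=\frac{d}{\mu-|c_2|},\qquad b_1=\frac{hb_2}{1-|c_1|},\qquad \lambda=\max\Big\{|c_1|,\frac{|c_2|}{\mu}\Big\}<1 .
$$

Then for all $k_0\ge0$ and $j\ge1$, with the convention $0^0=1$,

$$
\begin{aligned}
\|e_2(k_0+j)\|&\le b_2+\lambda^j\|e_2(k_0)\|,\\
\|e_1(k_0+j)\|&\le b_1+\lambda^j\|e_1(k_0)\|+hj\lambda^{j-1}\|e_2(k_0)\|.
\end{aligned}\tag{8}
$$

In particular, $(e_1,e_2)$ is UUB with any bound $b>\sqrt{b_1^2+b_2^2}$, and the control $u$ is bounded.

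**Proof of Theorem 1.** Take norms in Eqs. (4) and (3), and use Eq. (2):

$$
\mu\|e_2(k+1)\|\le|c_2|\,\|e_2(k)\|+d,\qquad 
\|e_1(k+1)\|\le|c_1|\,\|e_1(k)\|+h\|e_2(k)\| .
$$

Subtract the identities $\mu b_2=|c_2|b_2+d$ and $b_1=|c_1|b_1+hb_2$. The excesses $z_i=\max\{\|e_i\|-b_i,0\}$ then satisfy

$$
z_2(k+1)\le\lambda z_2(k),\qquad z_1(k+1)\le\lambda z_1(k)+hz_2(k).
$$

Iterating $j$ times and using $z_i(k_0)\le\|e_i(k_0)\|$ gives Eq. (8). The coefficients $\lambda^j$ and $j\lambda^{j-1}$ tend to zero and do not depend on $k_0$, so the errors are UUB. Finally, $u=w_{a2}^*\phi_a+\zeta_a+c_2e_2$ is a sum of bounded terms. ∎

**Remark 3.** The gain condition of [1] is

$$
|c_1|<\frac{\sqrt2}{2},\qquad |c_2|<\sqrt{\frac{M_{\min}}2-h^2}. \tag{9}
$$

It implies Eq. (7), so Theorem 1 covers every gain allowed there. The factors of $\sqrt2$ and the term $h^2$ come from estimating cross terms in the Lyapunov difference.

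**Remark 4.** Suppose that $M$, $\tau_d$ and $\epsilon_a$ are bounded. By Eq. (4), bounded $e_2$ then forces bounded $\zeta_a$, so a bound on $\zeta_a$ is also necessary for the conclusion. Since the proof does not use Eqs. (5) and (6), a designer may enforce this bound by projecting $\hat w_{a2}$ onto a ball after each update, a standard device in adaptive control [14]. The bound on $\epsilon_a$ remains a hypothesis.

We turn to the companion theorems. Let

$$
A=\hat w_{c2}\operatorname{diag}\phi'(\hat w_{c1}x_c),\qquad D=\hat w_{a2}\operatorname{diag}\phi'(\hat w_{a1}x_a).
$$

Theorem 2 of [1] asserts that $\tilde w_a$ and $\tilde w_c$ are UUB if the learning rates satisfy

$$
\begin{aligned}
l_c\gamma^2\sup_k\big(\beta_2\|\phi_c\|^2+\|A\|^2\|x_c\|^2\big)&<\beta_2-\gamma,\\
l_a\sup_k\big(\beta_3\|\hat J_u\|^2\|\phi_a\|^2+\beta_1\|\hat J_uD\|^2\|x_a\|^2\big)&<\beta_3-\beta_1,
\end{aligned}\tag{10}
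$$

where $\beta_2>\gamma$ and $\beta_3>\beta_1>8/\gamma^2$. This is Eq. (71) of [1] with denominators cleared. Theorem 3 of [1] then asserts that $\hat J-J^*$ and $u-u^*$ are bounded, where its proof takes $u^*=f+c_2e_2$.

Eq. (76) of [1] bounds $\hat w_{c1}$, $\hat w_{c2}$, $\tilde w_{a1}$, $x_a$ and $D$ by constants without deriving these bounds. Its Eqs. (78) and (79) do the same for $\epsilon_c$ and $\epsilon_a$. Once these bounds are granted, Lemmas 1–4 of [1] are unnecessary.

**Proposition 1.** (Conditional Weight and (Sub)optimality Result) Let Assumption 3 hold, and let $\hat w_{c1}$, $\hat w_{c2}$, $\tilde w_{a1}$, $x_a$ and $D$ be bounded by given constants. Then $\tilde w_a$ and $\tilde w_c$ are uniformly bounded, whatever the learning rates. If $\epsilon_a$ and $\epsilon_c$ are also bounded by given constants, then $\hat J-J^*$ and $u-u^*$ are uniformly bounded.

**Proof of Proposition 1.** Only $\hat w_{a2}$ is not bounded by hypothesis. Since $\hat w_{a1}x_a$ is bounded, the entries of $\phi'(\hat w_{a1}x_a)$ are at least some constant $\kappa>0$. Hence $\|\hat w_{a2}\|\le\|D\|/\kappa$. The last claim follows from $\hat J-J^*=\tilde w_{c2}\phi_c-\epsilon_c$ and $u-u^*=\tilde w_{a2}\phi_a-\epsilon_a$. ∎

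The hypotheses of Proposition 1 contain most of its conclusion. Example 3 shows that Eq. (10) cannot replace them.

## VI. Example Study

Three examples, each verified analytically, test the hypotheses. They use a constant target $x_{1d}\equiv p$ and a linear plant with constant $M$ and

$$
V_m=0,\qquad G(q)=\frac{1-c_1}{h^2}M(q-p),\qquad F(\dot q)=\frac{2-c_1}{h}M\dot q. \tag{11}
$$

Here $\alpha(k+1)=(c_1-1)\big(e_1(k)+hx_2(k)\big)/h$, and substitution gives $f\equiv0$. Each example also has $r\equiv0$, and so $J^*\equiv0$. The ideal weights $w_a^*=0$ and $w_c^*=0$ therefore represent $f$ and $J^*$ exactly. Assumption 3 holds, with $\epsilon_a=\epsilon_c=0$.

### A. The Gain and Inertia Conditions

**Example 1.** Let $Q=R=0$ and start all weights at zero. They remain zero by Eqs. (5) and (6), so Assumption 4 holds with $\zeta_{am}=\epsilon_{am}=0$.

First take $n=1$ and $M=h\mu$.

- If $0\le c_1<1$, $0\le c_2<\mu$ and $\tau_d\equiv-d$, then $e_i(k)\to b_i$ for $i=1,2$. The constants $b_1$ and $b_2$ are thus sharp for these gains.
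- If $|c_2|\ge\mu$, take $e_2(0)=0$ and $\tau_d(k)=-(\operatorname{sgn}c_2)^k$. Then $|e_2(k)|\ge k/\mu$.
- If $|c_1|\ge1$, put $\sigma=\operatorname{sgn}c_1$ and take $e_1(0)=0$, $e_2(0)=1$ and $\tau_d(k)=(c_2-\mu\sigma)\sigma^k$. Then $e_2(k)=\sigma^k$ and $|e_1(k)|\ge hk$.

Hence no gain outside Eq. (7) can be admitted in Theorem 1.

Next take $n=2$, $h=1$, $M=\operatorname{diag}(4,\tfrac12)$, $c_1=0$, $c_2=1$ and $\tau_d=0$. The inertia condition printed in [1] holds with $M_{\min}=16$, and so does Eq. (9). Yet by Eq. (4), the second component of $e_2$ doubles at every step.

### B. Divergence of the Actor

From now on, let $n=h=1$, $M=\hat M^+=2$ and $c_1=c_2=0$, and give each network one hidden neuron. Assumption 1 and Eq. (9) hold with $M_{\min}=4$.

**Example 2.** Let $p=0$, $Q=R=0$ and $l_a=1$, with any $l_c$ and $\gamma$. We construct a disturbance with $|\tau_d|\le1$ for which $e_2(k)\to\infty$. Thus the bound on $\zeta_a$ does not follow from the other hypotheses of Theorem 1.

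Write $y_k=e_2(k)$, $W_k=\hat w_{a2}(k)$, $V_k=\hat w_{a1}(k)$ and $\phi_k=\phi_a(k)$. Then

$$
e_1(k+1)=y_k,\qquad 2y_{k+1}=u(k)-\tau_d(k),\qquad u(k)=W_k\phi_k,
$$

and $x_a=(e_1,\,e_2-e_1,\,e_1,\,e_2,\,0)$. Initialize the critic as $\hat J=-2\phi(u-4e_2)$. Take $e_1(0)=0$, $y_0=6$, $V_0=(0,0,0,1,0)$ and $W_0=24/\phi(6)$. We choose the disturbance inductively so that

$$
u(k)=4y_k,\qquad y_k\ge6+k,\qquad 0\le e_1(k)\le y_k,\qquad V_k\ge V_0\ \text{entrywise}. \tag{12}
$$

These relations hold at $k=0$. Suppose that they hold up to time $k$. Then $\hat J$ and $e_c$ have vanished at every step, so the critic is unchanged and $\hat J_u=-1$.

Apply a trial disturbance $\tau\in[-1,1]$ at time $k$. It gives $y_{k+1}=2y_k-\tau/2\ge y_k+1$ and $e_a=4y_k-\theta\tau>0$. Here $\theta=0$ for the first two readings in Remark 2, and $\theta=1$ for the third. Eq. (12) implies $x_a(k)\ge0$ and $W_k>0$, so Eq. (6) yields

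$$
W_{k+1}=W_k+e_a\phi_k,\qquad V_{k+1}=V_k+e_aW_k\,\phi'\big(V_kx_a(k)\big)\,x_a(k)^T\ge V_k .
$$

The last three relations in Eq. (12) therefore hold at time $k+1$ for every such $\tau$.

It remains to make $\Psi(\tau)=u(k+1)-4y_{k+1}$ vanish. Using $W_k=4y_k/\phi_k$, we have

$$
\Psi(\tau)=(2-\theta)\tau+4y_k\Big(\frac{\phi_{k+1}}{\phi_k}-1\Big)+e_a(\phi_k\phi_{k+1}-1).
$$

The actor's neuron has input at least $y_k$ at both times. Hence $\phi_k,\phi_{k+1}\in[1-\varepsilon,1]$, where $\varepsilon=2\exp(-y_k)<\tfrac12$. The last two terms of $\Psi$ thus have total magnitude at most

$$
2\varepsilon(8y_k+1)\le196\exp(-6)<1 .
$$

It follows that $\Psi(-1)<0<\Psi(1)$. Since $\Psi$ is continuous, it has a zero in $(-1,1)$, which we take as $\tau_d(k)$. This proves Eq. (12) for all $k$, and $e_2(k)\to\infty$. ∎

**Remark 5.** Theorem 1 of [1] does not require Eq. (10), and Example 2 does not satisfy it. Adding Eq. (10) would still not give an ultimate bound independent of the initial weights. To see this, take $p=1$, $Q=R=0$, $\tau_d=0$ and a zero critic. Both left sides of Eq. (10) vanish, and the actor never moves. The actor $\hat f=W\phi(x_{1d}(k+2))$ then gives $e_2(k)=W\phi(1)/2$ for all $k\ge1$, with $W$ arbitrary. We do not decide whether Eq. (10), together with bounded $\epsilon_a$, yields a tracking bound that depends on the initial weights.

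### C. Divergence of the Critic under Perfect Tracking

**Example 3.** Let $p=1$, $\tau_d=0$ and $0<l_c\le\frac14$, with any $Q$, $R$, $l_a$ and $\gamma\in(0,1)$. We show that Eq. (10) can hold while $\hat w_{c2}$ and $\hat J$ tend to infinity.

Start at $x_1=1$, $x_2=0$ with zero actor weights. The actor stays at zero, so $u$, $e_1$, $e_2$ and $r$ vanish forever, and $x_c\equiv(1,0,0,0,1,0)$. Put $w_k=\hat w_{c2}(k)$ and $s_k=\hat w_{c1}(k)x_c$, and take $w_0=s_0=1$. Write

$$
\hat J_k=w_k\phi(s_k),\qquad A_k=w_k\phi'(s_k),\qquad \delta_k=\hat J_{k-1}-\gamma\hat J_k,\qquad \eta=\gamma l_c .
$$

Since $\|x_c\|^2=2$, Eq. (5) becomes

$$
w_{k+1}=w_k+\eta\delta_k\phi(s_k),\qquad s_{k+1}=s_k+2\eta\delta_kA_k. \tag{13}
$$

We claim that for all $k$,

$$
w_k,s_k\ge1,\qquad A_k\le1,\qquad \tfrac14(1-\gamma)\phi(1)\le\delta_k\le(1-\gamma)\hat J_k. \tag{14}
$$

This holds at $k=0$, where $\delta_0=(1-\gamma)\phi(1)$. Assume it at time $k$. Then $w$, $s$ and $\hat J$ increase in the next step, which gives $\delta_{k+1}\le(1-\gamma)\hat J_{k+1}$. Since $\phi$ is concave on $[0,\infty)$ and bounded by 1,

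$$
\hat J_{k+1}-\hat J_k\le(w_{k+1}-w_k)+A_k(s_{k+1}-s_k)\le3\eta\delta_k\le\tfrac34(1-\gamma)\hat J_k .
$$

Consequently,

$$
\delta_{k+1}=(1-\gamma)\hat J_k-\gamma(\hat J_{k+1}-\hat J_k)\ge\tfrac14(1-\gamma)\hat J_k\ge\tfrac14(1-\gamma)\phi(1).
$$

To bound $A_{k+1}$, put $t=\eta\delta_k\phi(s_k)$, so that $0<t\le w_k$. As $(\log\phi')'=-\phi$ and $\phi$ is increasing,

$$
A_{k+1}\le A_k\,(1+t/w_k)\exp(-2tA_k).
$$

If $A_k\le\frac12$, the right side is at most $2A_k\le1$. If $A_k>\frac12$, it is at most $A_k(1+t)\exp(-t)\le A_k\le1$. This proves Eq. (14).

By Eqs. (13) and (14), each step increases $w_k$ by at least a fixed positive amount. Hence $w_k\to\infty$ and $\hat J_k\ge w_k\phi(1)\to\infty$, whereas $J^*\equiv0$.

Finally, take $\beta_2=2$. The first left side of Eq. (10) is at most $4l_c\gamma^2<1<2-\gamma$. The second is zero, because $\phi_a=0$ and $D=0$. All the printed hypotheses of Theorems 2 and 3 of [1] are therefore met, but $\tilde w_c$ and $\hat J-J^*$ are unbounded. ∎

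The divergence arises because Eq. (5) differentiates only the discounted term $\gamma\hat J(k)$. At rest, it moves $\hat J(k)$ toward $\hat J(k-1)/\gamma$, and hence away from the true value zero.

## VII. Conclusion

With a bounded disturbance, bounded actor errors and a uniformly positive inertia matrix, the stability theorem of [1] follows from two triangle inequalities. The argument gives explicit bounds on the optimal gain region $|c_1|<1$, $|c_2|<\sqrt{M_{\min}}$. The dHDP updates do not by themselves guarantee the bound on the actor error, and the learning-rate conditions of [1] do not keep the critic bounded. These bounds must be assumed, derived from further conditions, or enforced in the design.
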